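# Heavy-ball momentum provably improves generalization: the implicit regularizer at convergence and an exponential gain in sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis shows that Heavy-ball momentum strengthens the implicit gradient regularization of gradient descent. That effect is a small correction over a finite time, so it leaves the main question open: *can momentum change what is learned, at the same effective learning rate?* We prove that it can, by an exponential factor in the sample size.

First, we identify the implicit regularizer of constant momentum $\beta\to1$ near the interpolating solutions of a smooth model. It is a weighted sum of the singular values of the Jacobian, with an explicit correction at finite step size, and it describes the iterates for all time. Next, we show that one arbitrarily small random perturbation suffices for momentum to drive this regularizer down to the level of its stationary points. Finally, we consider sparse regression in dimension $d$ with a weight-tied diagonal network and $n\le d^{1/3}$ samples. Gradient descent from a random initialization overfits, with test error at least $1$. After the perturbation, stable momentum-free training remains overfitted, while Heavy-ball converges to test error $O(\log^7 d/n)$. No weight decay, label noise or unstable step size is used.

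## 1 Introduction

An over-parameterized model fits its training data in many ways, and the optimizer decides which fit is returned. Gradient descent and its stochastic version with Heavy-ball momentum, (GD+M) and (SGD+M), often generalize better than (GD) and (SGD).

Ghosh et al. (2023) proposed an explanation. For fixed momentum $\beta$ and small step size $h$, (GD+M) follows the gradient flow of
$$E+\frac{(1+\beta)h}{4(1-\beta)^2}\|\nabla E\|^2. \tag{1}$$
Their experiments hold the effective learning rate $h/(1-\beta)$ fixed, increase $\beta$, and find flatter solutions and higher test accuracy. Their theorem does not reach these conclusions. It covers a finite time, its penalty vanishes at every minimizer, and it does not allow $\beta\to1$, a limit that they leave for future work.

This paper studies that limit. Theorems 4.1 and 5.1 determine the trajectory and its end point. Theorem 6.1 shows that the end point is flat. Theorem 7.1, the main result, shows that it generalizes from polylogarithmically many samples, in a problem where the same procedure without momentum fails with $d^{1/3}$ samples.

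## 2 Related literature

Implicit gradient regularization was introduced by Barrett & Dherin (2021). Modified equations for momentum were derived by Kovachki & Stuart (2021) and Ghosh et al. (2023), and extended to every order by Cattaneo & Shigida (2025) and Lyu et al. (2025). These approximations keep $\beta$ and the time horizon fixed. Wang et al. (2024) proved that (SGD) and (SGD+M) have the same long-time implicit bias in scalings where $h/(1-\beta)^2\to0$. We treat the opposite case.

Less is known about generalization. Jelassi & Li (2022) proved a benefit of momentum on a classification task constructed with large-margin and small-margin examples. For diagonal linear networks, Papazov et al. (2024) identified $h/(1-\beta)^2$ as the relevant parameter and proved that small values make the layers more balanced. Phunyaphibarn et al. (2023) observed sparse recovery when momentum is combined with unstable step sizes, and analyzed a scalar model. To our knowledge, no polylogarithmic versus polynomial separation has been proved for momentum in sparse regression.

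Other mechanisms are known to produce a drift along the manifold of minimizers. They include persistent label noise (Blanc et al., 2020), whose drift momentum can speed up (Cowsik et al., 2022), and step sizes at the edge of stability (Arora et al., 2022; Caporali et al., 2026). The label-noise recovery theorems of HaoChen et al. (2021) and Li et al. (2022) are the model for Theorem 7.1. In our theorem, training after the single perturbation may be deterministic and far below the edge of stability.

The mechanism we use comes from mechanics. Fast oscillations across a steep valley exert a force along it, determined by their adiabatic invariants (Rubin & Ungar, 1957; Takens, 1980; Bornemann, 1998). Our transversality condition on resonances is taken from that theory. Bornemann (1997) added friction, and his work is the continuous-time, finite-horizon precursor of Theorem 4.1. Hairer & Lubich (2016) found the modified action of the frictionless leapfrog method with one fast frequency. Theorems 4.1 and 5.1 extend this averaging to the damped discrete algorithm with many frequencies, mini-batches and an infinite horizon. The principal contributions are Theorems 6.1 and 7.1.

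## 3 Implicit gradient regularization and the limit $\beta\to1$

Let $F:\mathbb R^p\to\mathbb R^n$, $p>n$, be the smooth vector of training residuals, and let $E=\frac12\|F\|^2$. Write $J$ for the Jacobian of $F$. The tangent kernel $K=JJ^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and unit eigenvectors $e_j$.

On the manifold $\Gamma=\{F=0,\ \lambda_n>0\}$, the $\lambda_j$ are the nonzero eigenvalues of $\nabla^2E$. Put $\Pi=\mathrm{Id}-J^\top K^{-1}J$. The gradient along $\Gamma$ is $\operatorname{grad}=\Pi\nabla$.

The (SGD+M) update is
$$x^{k+1}=x^k-h\,J(x^k)^\top D_kF(x^k)+\beta(x^k-x^{k-1}). \tag{2}$$
The mini-batch weights $D_k$ are i.i.d. diagonal matrices with $\mathbb ED_k=\mathrm{Id}$ and $\|D_k-\mathrm{Id}\|\le\sigma$. The case $\sigma=0$ is (GD+M). Define
$$\delta=1-\beta,\qquad \gamma=\frac{1-\beta}{\sqrt h},\qquad \vartheta=\frac{\sigma^2h}{1-\beta},\qquad V^k=\frac{x^k-x^{k-1}}{\delta},\qquad R^k=\frac{F(x^k)}{\gamma}.$$

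The coefficient in (1) is of order $\gamma^{-2}$, so backward error analysis describes large $\gamma$. We take $\gamma\to0$. This is what happens when $\beta\to1$ at a fixed step size, or at a fixed effective learning rate.

Generalization depends on the final iterate, so we need a notion of closeness with no time horizon.

**Definition 3.1 (closeness for all time).** A sequence of runs of (2) is *close for all time* to a curve $\tilde x$ if $\sup_{k\ge0}\|x^k-\tilde x(k\delta)\|\to0$ in probability and, with probability tending to one, $x^k$ converges to a point $x^\infty\in\Gamma$.

## 4 The implicit regularizer of (GD+M) at convergence

For a state $(x,V,R)$ with $0<\lambda_j(x)<4/h$, put $q_j=e_j^\top JV$ and $r_j=e_j^\top R$. The frequency $\omega_j$, energy $H_j$ and action $I_j$ of mode $j$ are
$$\omega_j=\frac2{\sqrt h}\arcsin\frac{\sqrt{h\lambda_j}}2,\qquad H_j=\frac12\Big(\frac{q_j^2}{\lambda_j}-\sqrt h\,q_jr_j+r_j^2\Big),\qquad I_j=\frac{H_j}{\nu_j},$$
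where $\nu_j=\sqrt{\lambda_j(1-h\lambda_j/4)}$. At $h=0$ we set $\omega_j=\sqrt{\lambda_j}$.

Fix $\bar h\ge0$ and a state $(\bar x,\bar V,\bar R)$ with $\bar x\in\Gamma$. Evaluate the quantities above at $h=\bar h$, and let $\bar I_j$ be the actions of this state. Consider the curve in $\Gamma$ defined by
$$\Pi\tilde x''+\tilde x'=-e^{-\tau}\operatorname{grad}U(\tilde x),\qquad U(x)=\sum_{j=1}^n\bar I_j\,\omega_j(x), \tag{3}$$
with $\tilde x(0)=\bar x$ and $\tilde x'(0)=\Pi\bar V$. Taking the inner product with $e^\tau\tilde x'$ gives
$$\frac d{d\tau}\Big(\tfrac12e^\tau\|\tilde x'\|^2+U(\tilde x)\Big)=-\tfrac12e^\tau\|\tilde x'\|^2. \tag{4}$$
Hence $\|\tilde x'\|=O(e^{-\tau/2})$, and a global solution has a limit $\tilde x(\infty)$.

The *resonance functions* are $\omega_i+\omega_j-\omega_l$ and $\sqrt{\bar h}(\omega_i+\omega_j+\omega_l)-2\pi$, with repeated indices allowed. We call a solution of (3) *regular* if:

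- it exists for all $\tau\ge0$ and stays in a compact subset of $\Gamma\cap\{\bar h\lambda_1<4\}$;
- the eigenvalues are simple at every finite time;
- for each resonance function $g$, all zeros of $\tau\mapsto g(\tilde x(\tau))$ are simple.

A regular solution may cross resonances. In Sections 6 and 7 we prove regularity instead of assuming it.

**Theorem 4.1.** *Consider a sequence of (GD+M) runs with $\gamma\to0$, $h\to\bar h$ and $(x^0,V^0,R^0)\to(\bar x,\bar V,\bar R)$. If the solution $\tilde x$ of (3) is regular, then the runs are close to it for all time. In particular, $x^\infty\to\tilde x(\infty)$.*

**Remark 4.1.** For a start from rest, $x^{-1}=x^0$, the initial actions are
$$I_j=\frac{h}{(1-\beta)^2}\cdot\frac{(e_j^\top F(x^0))^2}{2\nu_j}.$$
The strength of $U$ is therefore $hE(x^0)/(1-\beta)^2$, with the same prefactor as in (1). Unlike the penalty in (1), $U$ distinguishes between minimizers. By (4), $U(\tilde x(\infty))<U(\bar x)$ unless $\operatorname{grad}U(\bar x)=0$.

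**Remark 4.2.** This gives the scale at which momentum ends lazy training, in the sense of Chizat et al. (2019). Start from rest and let $\gamma\to0$. If $1-\beta\gg\sqrt{hE(x^0)}$, the total displacement tends to zero (Lemma A.3). If the two quantities have a finite positive limiting ratio, and $\tilde x$ is regular and nonconstant, the kernel changes by order one.

### 4.1 The 2D linear model

Take $E=\frac12(x_1x_2-1)^2$, the example studied numerically by Ghosh et al. (2023). Fix the effective learning rate and let $\beta\to1$. Start from rest at $x^0\to\bar x\in\Gamma$, with $hE(x^0)/(1-\beta)^2=\rho^2$.

Then $U(x)=\rho^2\|x\|/\|\bar x\|$, and every solution is regular. The only critical points of $U$ on the hyperbola are $\pm(1,1)$. By Lemma C.2, the end point tends to the minimum-norm solution on its branch as $\rho\to\infty$, however unbalanced $\bar x$ is.

## 5 The implicit regularizer of (SGD+M)

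**Theorem 5.1.** *Theorem 4.1 holds for (SGD+M) if, in addition, $\vartheta\to0$.*

**Remark 5.1.** Every batch size, including one, is covered when the effective learning rate is small. The regularizer is then the same as with full batches, so it is produced by momentum and not by sampling noise.

## 6 Combined effects of momentum and a single noise injection

The weights in $U$ record how strongly each mode is excited. One random perturbation excites all of them.

Call a subset of an $m$-dimensional manifold *thin* if it is covered by countably many smooth images of open subsets of spaces $\mathbb R^l$ with $l\le m-2$.

**Assumption G.**

1. The sets $\{x\in\Gamma:\lambda_1(x)\le c\}$ are compact.
2. Outside a thin set $\Sigma\subset\Gamma$, the eigenvalues are simple, and each $g=\sqrt{\lambda_i}+\sqrt{\lambda_j}-\sqrt{\lambda_l}$ has $\operatorname{grad}g\ne0$ at its zeros.

Part 2 holds whenever $K$, as a map from $\Gamma$ to the symmetric matrices, is a submersion outside a thin set. Indeed, the matrices with a repeated eigenvalue form finitely many manifolds of codimension at least two. Away from them, the eigenvalues have independent differentials.

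Let $x_\circ$ be a random minimizer with a density on $\Gamma$, and let $\xi\sim\mathcal N(0,\mathrm{Id}_p)$ be independent of it. For fixed $\rho>0$, consider runs of (2), with fresh mini-batches, such that
$$h,\gamma,\vartheta\to0,\qquad x^{-1}\to x_\circ\ \text{a.s.},\qquad \|F(x^{-1})\|\le1-\beta,\qquad x^0=x^{-1}+\rho(1-\beta)\xi. \tag{5}$$
The perturbation tends to zero and is never repeated.

Here $V^0=\rho\xi$ and $R^0=O(\sqrt h)\to0$. The regularizer in (3) is therefore $\rho^2U_\xi$, where
$$U_\xi(x)=\sum_j\mu_j\sqrt{\lambda_j(x)},\qquad \mu_j=\frac{\xi_j^2}{2\sqrt{\lambda_j(x_\circ)}}.$$
The numbers $\xi_j=e_j^\top J\xi/\sqrt{\lambda_j}$, evaluated at $x_\circ$, are independent standard Gaussians. Thus $U_\xi$ is a randomly weighted nuclear norm of the Jacobian.

This function has kinks at repeated eigenvalues, so stationarity needs a definition. Let $\mathcal M(x)$ be the convex hull of the matrices $\sum_j\mu_j\lambda_j(x)^{-1/2}e_je_j^\top$ over all ordered orthonormal eigenbases of $K(x)$. Call $x\in\Gamma$ *stationary* if it is a critical point on $\Gamma$ of $\operatorname{tr}(MK(\cdot))$ for some $M\in\mathcal M(x)$. When the eigenvalues are simple, this means $\operatorname{grad}U_\xi(x)=0$. Let $U^*$ be the supremum of $U_\xi$ over stationary points, with $\sup\emptyset=0$.

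**Theorem 6.1.** *Suppose Assumption G holds. For every $\epsilon>0$ there is $\rho_0$ such that, for every $\rho\ge\rho_0$ and every sequence of runs satisfying (5),*
$$\liminf\ \mathbb P\big(x^k\to x^\infty\in\Gamma\ \text{ and }\ U_\xi(x^\infty)\le U^*+\epsilon\big)\ge1-\epsilon.$$

**Remark 6.1.** The starting minimizer may be arbitrarily far from the flat ones. If all stationary points are global minimizers of $U_\xi$, the limit is an approximate global minimizer. In the next section it is enough that all stationary points have a small value.

## 7 Momentum and generalization in sparse regression

Let the inputs $z_1,\dots,z_n$ be independent $\mathcal N(0,\mathrm{Id}_d)$ vectors, with labels $\langle w^\star,z_a\rangle$ and $\|w^\star\|_1\le1$. The model is
$$z\mapsto\langle\phi(x),z\rangle,\qquad \phi(t)=t\sqrt{t^2+\kappa},\qquad \kappa=1/d,$$
where $x\in\mathbb R^d$ and $\phi$ acts on each coordinate. This is a two-layer diagonal network with tied layers, and a smooth form of the parameterization $t|t|$ of Schwarz et al. (2021).

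Let $A$ have rows $z_a^\top/\sqrt n$. The residuals are $F(x)=A(\phi(x)-w^\star)$, and the test error is $\mathrm{Err}(x)=\|\phi(x)-w^\star\|^2$. Fix a mini-batch law, possibly the full batch, and train as follows.

1. Draw $x^{\rm init}\sim\mathcal N(0,d^{-1/2}\mathrm{Id})$, the scale at which the initial outputs have order one. Run (GD) with step $h$ until $\|F\|\le1-\beta$. Call the result $x^{-1}$.
2. Set $x^0=x^{-1}+\rho(1-\beta)\xi$.
3. Run (2) with constant $h$ and $\beta$.

For the comparison without momentum, put $\Lambda(x)=\|\mathbb E[D_kK(x)D_k]\|$. Then $2/\Lambda$ is the usual step-size bound for (SGD) under interpolation (cf. Ma et al., 2018). For (GD) it is the exact stability threshold $2/\lambda_1$.

**Theorem 7.1.** *There is an absolute constant $C$ with the following property. Let $C\log^7d\le n\le d^{1/3}$ and $\|w^\star\|_1\le1$. For every sufficiently large $\rho$ there is $c>0$ such that, whenever $h,\gamma,\vartheta\le c$, each of the following holds with probability at least $1-C/n$.*

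*(a) With momentum, the iterates converge to a point $x^\infty$ with zero training loss and*
$$\mathrm{Err}(x^\infty)\le\frac{C\log^7d}{n}.$$

*(b) Replace step 3 by (SGD) without momentum, using any given schedule, possibly adaptive, with $0\le\eta_k\le1.99/\Lambda(x^{-1})$. Then $\mathrm{Err}(x^k)\ge1$ for all $k\ge-1$.*

**Remark 7.1.** Fix a small effective learning rate $\eta$, set $h=\eta(1-\beta)$, and take $\beta$ close to one. The conditions of the theorem then hold, and (b) covers $\eta_k\equiv\eta$. So the separation holds at equal effective learning rates, with an arbitrarily small perturbation.

**Remark 7.2.** The initialization enters (a) only through two facts: the overfitted minimizer has a density on $\Gamma$, and its kernel is well conditioned. From any other random minimizer with a density, the same proof gives the bound multiplied by $(\lambda_1/\lambda_n)^2(x_\circ)$.

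## 8 Conclusion

Near interpolation, momentum close to one penalizes the singular values of the Jacobian. In the problem of Section 7 this turns an overfitted solution into one that generalizes, and no schedule in the stable range of Theorem 7.1(b) reproduces the effect.

The result has limits:

- The thresholds on $\rho$ and $c$ depend on the problem and are not explicit, so we obtain no running-time bound.
- The proof uses the random perturbation and the smooth tied parameterization.
- Part (b) concerns the stated initialization. It does not exclude other routes to sparsity, such as a much smaller initialization or unstable step sizes.

# Appendix

Appendix A proves Theorem 5.1 through a one-step expansion, a finite-horizon error bound and a bound on the remaining motion. Appendix B deduces Theorem 4.1. Appendices C and D prove Theorems 6.1 and 7.1.

## A Proof of Theorem 5.1

Put $s=\sqrt h$, so that $\delta=s\gamma\to0$. In the state $z=(x,V,R)$, the update (2) is exactly
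$$V^+=(1-\delta)V-sJ^\top D_kR,\qquad x^+=x+\delta V^+,\qquad R^+=R+s\int_0^1J(x+t\delta V^+)V^+\,dt. \tag{6}$$
Let $\Phi_\delta$ be this map with $D_k=\mathrm{Id}$, treating $s$ and $\delta$ as independent parameters.

The slow variables are $S=(x,P,I)$, where $P=\Pi V$ and $I=(I_1,\dots,I_n)$. We write $\partial\Pi[v]$ for a directional derivative. Constants in this appendix may depend on $F$ and on the limit solution, but not on the run.

**Lemma A.1 (local expansion).** *On compact sets of states with simple positive eigenvalues and $\bar h\lambda_1<4$, uniformly for $h$ near $\bar h$,*
$$S\circ\Phi_\delta=S+\delta\sum_{\ell\in\mathbb Z^n,\ |\ell|_1\le3}G_\ell+O(\delta^2).$$
*The $G_\ell$ are smooth in $(z,s)$ and satisfy $G_\ell\circ\Phi_0=e^{is\,\ell\cdot\omega}G_\ell$. Moreover,*
$$G_0=\Big(P,\ \ -P+\partial\Pi[P]P-\sum_jI_j\Pi\nabla\omega_j,\ \ -I\Big). \tag{7}$$

*Proof.* The map $\Phi_0$ fixes $x$ and $P$. Dropping the index $j$, it acts on each mode by $q^+=q-s\lambda r$ and $r^+=r+sq^+$. Define
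$$\zeta=r-\tfrac s2q-i\nu q/\lambda,\qquad\text{so that }|\zeta|^2=2H.$$
Since $\cos s\omega=1-h\lambda/2$ and $\sin s\omega=s\nu$, substitution gives $\zeta^+=e^{is\omega}\zeta$.

The variables $(x,P,\zeta_1,\dots,\zeta_n)$ determine the state, because
$$V=P+\sum_jq_jJ^\top e_j/\lambda_j.$$
Rotating the $\zeta_j$ independently defines a smooth action of the $n$-torus. It does not depend on the signs of the $e_j$, it preserves $S$, and at each $x$ it contains $\Phi_0$.

By (6), $G=\partial_\delta(S\circ\Phi_\delta)|_{\delta=0}$ is a polynomial of degree at most three in $(V,R)$. Let $G_\ell$ be its Fourier components for the torus action. It remains to compute the average $G_0=\langle G\rangle$.

Terms of odd degree in $(q,r)$ average to zero, as do products of two different modes. Also $\langle q^2\rangle=\lambda^2H/\nu^2$. We use the eigenvalue derivative
$$\nabla\lambda=2\,\nabla^2(e^\top F)\,J^\top e\qquad(e\text{ held fixed}). \tag{8}$$
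The function $G$ is the sum of a friction part and a motion part.

*Friction.* This is the derivative of $S$ in the direction $\dot V=-V$. It gives $\dot P=-P$ and
$$\dot H=-q\,\partial_qH=-(\operatorname{Im}\zeta)^2+\tfrac s2q\operatorname{Re}\zeta.$$
The average of $\dot H$ is $-H$, so friction contributes $(0,-P,-I)$.

*Motion.* This is the derivative of $S$ in the direction
$$\dot x=V,\qquad\dot V=0,\qquad\dot R=\tfrac s2\partial^2F[V,V],$$
evaluated at $\Phi_0(z)$. Composition with $\Phi_0$ does not change an average. Clearly $\langle\dot x\rangle=P$.

Next, $\dot P=\partial\Pi[V]V$. Differentiating $\Pi J^\top e=0$ and using (8) gives $\partial\Pi[J^\top e]J^\top e=-\frac12\Pi\nabla\lambda$. Since $d\omega/d\lambda=1/(2\nu)$,
$$\langle\dot P\rangle=\partial\Pi[P]P-\sum_j\frac{H_j}{2\nu_j^2}\Pi\nabla\lambda_j=\partial\Pi[P]P-\sum_jI_j\Pi\nabla\omega_j.$$

Finally, consider $\dot H$. The derivative of $e$ is orthogonal to $e$. Its contribution therefore consists of cubic terms and products of two different modes, and averages to zero. Using $\partial_qH+\frac s2\partial_rH=\nu^2q/\lambda^2$, the remaining terms are
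$$\frac{\nu^2}{\lambda^2}\,q\;e^\top\partial^2F[V,V]-\frac{q^2}{2\lambda^2}\nabla\lambda\cdot V.$$
By (8), $\langle q\,e^\top\partial^2F[V,V]\rangle=\langle q^2\rangle\,\nabla\lambda\cdot P/\lambda$. Therefore
$$\langle\dot H\rangle=H\Big(\frac1\lambda-\frac1{2\nu^2}\Big)\nabla\lambda\cdot P=H\,\frac{1-h\lambda/2}{2\nu^2}\,\nabla\lambda\cdot P=H\,\nabla\log\nu\cdot P.$$
So motion contributes nothing to the average derivative of $I=H/\nu$. This proves (7). ∎

**Lemma A.2 (error over a finite horizon).** *Let $\bar S(\tau)=(\tilde x,\tilde x',e^{-\tau}\bar I)$. For every $T$,*
$$\max_{k\le\lceil T/\delta\rceil}\|S(z^k)-\bar S(k\delta)\|\to0\quad\text{in probability}.$$

*Proof.* By (3) and (7), $\bar S'=G_0(\bar S)$ at $h=\bar h$. By regularity, we can choose a closed tube around $\bar S([0,T+1])$ on which Lemma A.1 applies and
$$|g(x)|+|\nabla g(x)\cdot P|\ge c_0>0 \tag{9}$$
for every resonance function $g$. The state is bounded in the tube, since $\|V\|^2+\|R\|^2\le C(\|P\|^2+\sum I_j)$.

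Stop at $\lceil T/\delta\rceil$, or earlier if $\|S(z^k)-\bar S(k\delta)\|$ exceeds the radius of the tube. All bounds on partial sums below are uniform up to this stopping time.

*Step 1: sampling noise.* In (6), noise adds to $V^+$ a conditionally centered vector of size $O(s\sigma)$, and the new state is a smooth function of $V^+$. For a function $\Psi$ with bounded $C^2$ norm, Taylor's formula therefore gives
$$\Psi(z^{k+1})=\Psi(\Phi_\delta z^k)+\mathcal N_k,\qquad|\mathcal N_k|\le Cs\sigma,\qquad|\mathbb E_k\mathcal N_k|\le Ch\sigma^2.$$
There are $O(1/\delta)$ steps. By Doob's inequality, the partial sums of $\mathcal N_k$ are $O_{\mathbb P}(\sqrt\vartheta)$.

*Step 2: nonresonant oscillations.* Suppose $Y$ has bounded $C^2$ norm, $Y\circ\Phi_0=e^{is\,\ell\cdot\omega}Y$, and $\Delta_\ell=(e^{is\,\ell\cdot\omega}-1)/s$ is bounded away from zero on the support of $Y$. The function $\Delta_\ell$ extends smoothly to $s=0$. Thus $\Psi=Y/\Delta_\ell$ has bounded $C^2$ norm, and $\Psi\circ\Phi_0-\Psi=sY$. Multiplying by $\gamma$ gives
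$$\delta Y(z^k)=\gamma\big(\Psi(z^{k+1})-\Psi(z^k)-\mathcal N_k\big)+O(\gamma\delta).$$
Hence the partial sums of $\delta Y(z^k)$ are $o_{\mathbb P}(1)$.

This applies on the whole tube when $1\le|\ell|_1\le2$, because the frequencies are distinct and positive and $\sqrt{\bar h}\,\omega_j<\pi$. When $|\ell|_1=3$, the limiting $\Delta_\ell$ vanishes only at zeros of resonance functions.

*Step 3: time near a resonance.* Fix $g$, and put
$$g'_k=\nabla g(x^k)\cdot P^k,\qquad\hat g_k=g(x^0)+\delta\sum_{l<k}g'_l.$$
By Taylor's formula and a shift of the index,
$$g(x^k)-\hat g_k=\delta\sum_{l<k}\nabla g(x^l)\cdot(V^l-P^l)+O(\delta).$$
The summand has only components with $|\ell|_1=1$. By Step 2, the difference is $o_{\mathbb P}(1)$.

Since $\Pi(x^k)V^{k+1}=\beta P^k$ even with noise, the increments of $g'_k$ are $O(\delta)$. Divide the time range into a bounded number of intervals on which $g'_k$ varies by at most $c_0/4$.

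Let $\epsilon\le c_0/4$. If an interval contains an index with $|g(x^k)|\le2\epsilon$, then (9) shows that $g'_k$ has constant sign and $|g'_k|\ge c_0/4$ throughout that interval. At most $C\epsilon/\delta+1$ of its indices then have $|\hat g_k|\le3\epsilon$. Consequently, with probability tending to one,
$$\delta\,\#\{k:|g(x^k)|\le2\epsilon\}\le C(\epsilon+\delta). \tag{10}$$

*Step 4: conclusion.* Take a smooth cutoff $0\le\chi(x)\le1$ that vanishes where some $|g|\le\epsilon$ and equals one where all $|g|\ge2\epsilon$. For $\ell\ne0$, apply Step 2 to $\chi G_\ell$ and (10) to $(1-\chi)G_\ell$. Since $\epsilon$ is arbitrary, Lemma A.1 and Step 1 give
$$S(z^k)=S(z^0)+\delta\sum_{l<k}G_0(S(z^l))+o_{\mathbb P}(1).$$
The field $G_0$ is Lipschitz in the tube and converges uniformly as $h\to\bar h$. Gronwall's inequality gives the claim up to and including the stopping time. In particular, the probability of stopping early tends to zero. ∎

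**Lemma A.3 (remaining motion).** *Let $\mathcal C$ be a compact subset of $\{\lambda_n>0,\ \bar h\lambda_1<4\}$. There are $a_0,C>0$ such that the following holds when $\gamma,\vartheta,|h-\bar h|\le a_0$. Suppose that at some step*
$$\operatorname{dist}(x,\mathcal C)+\|V\|+\|R\|\le a\le a_0.$$
*Then, with conditional probability at least $1-a$, the rest of the path has length at most $C\sqrt a$ and converges to a point of $\Gamma$.*

*Proof.* Put $b=\|V\|+\|R\|$, and define
$$\mathcal H=\tfrac12\|V\|^2-\tfrac s2\langle JV,R\rangle+\tfrac12\|R\|^2=\tfrac12\|P\|^2+\sum_jH_j,$$
$$W=\langle K^{-1}JV,\,R-sJV\rangle,\qquad L=\mathcal H+\tfrac\gamma2W.$$
These functions are smooth even at repeated eigenvalues. Near $\mathcal C$, both $\mathcal H$ and $L$ are comparable to $b^2$.

We have $\mathcal H\circ\Phi_0=\mathcal H$. Since $q^+(r^+-sq^+)=qr-s\lambda r^2$, we also have
$$W\circ\Phi_0-W=s\sum_j(q_j^2/\lambda_j-r_j^2).$$
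To first order, friction changes $\mathcal H$ by
$$-\delta\Big(\|P\|^2+\sum_j\big(q_j^2/\lambda_j-\tfrac s2q_jr_j\big)\Big).$$
Together these two terms change $L$ by $-\delta(\|P\|^2+\sum H_j)\le-\delta\mathcal H$.

For $b\le1$, motion contributes $O(\delta b^3)$ and the remaining friction terms contribute $O(\gamma\delta b^2)$. Noise contributes $O(h\sigma^2b^2)=O(\vartheta\delta b^2)$ in expectation. Therefore
$$\mathbb E_kL^{k+1}\le(1-\delta/2)L^k$$
while $x$ stays in a fixed neighborhood of $\mathcal C$ and $b$ is below a fixed small constant.

Restart the index at zero and stop on leaving this region. Apply the maximal inequality to the stopped nonnegative supermartingale $(1-\delta/2)^{-k}L^k$. With probability at least $1-a$,
$$b_k\le C\sqrt a\,(1-\delta/2)^{k/2}$$
up to and including the exit time. On this event the path length $\delta\sum\|V^k\|$ is at most $C\sqrt a$. For small $a_0$ no exit occurs, and $F(x^k)=\gamma R^k\to0$. ∎

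*Proof of Theorem 5.1.* Let $\mathcal C$ be the compact set containing $\tilde x$. By (4) and Lemma A.2, with probability tending to one, Lemma A.3 applies at step $\lceil T/\delta\rceil$ with $a=Ce^{-T/2}$. Here $C$ does not depend on $T$.

After that step, the iterates move by at most $Ce^{-T/4}$, except with probability $Ce^{-T/2}$. The curve $\tilde x$ moves by at most $Ce^{-T/2}$. Letting $T\to\infty$ completes the proof. ∎

## B Proof of Theorem 4.1

Take $D_k=\mathrm{Id}$ in Theorem 5.1. Then $\vartheta=0$ and all the statements are deterministic. ∎

## C Proof of Theorem 6.1

Here $\bar h=0$. The first lemma uses a volume argument in the spirit of Aizenman (1978).

**Lemma C.1.** *Suppose Assumption G holds, and fix weights $\bar I_j>0$. For almost every initial position and velocity in $T\Gamma$, the solution of (3) is regular.*

*Proof.* Restrict the initial data to a compact set, and follow each solution while the eigenvalues are simple. By (4), both $\bar I_1\sqrt{\lambda_1}$ and the speed are bounded. The solutions therefore stay in a fixed compact subset of $T\Gamma$.

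By (8), the force is bounded there. So the solutions are curves in $T\Gamma$ with a common Lipschitz constant $L_0$. A solution with finite lifetime converges to a point lying over $\Sigma$.

Let $\mathcal B\subset T\Gamma$ consist of all vectors over $\Sigma$, together with the tangent bundles of the hypersurfaces $\{g=0,\ \operatorname{grad}g\ne0\}$ in the region of simple eigenvalues. A solution that is not regular reaches $\mathcal B$ in finite time.

The set $\mathcal B$ is thin. It is therefore covered by countably many compact sets $\mathcal B'$ whose $\epsilon$-neighborhoods have volume $O(\epsilon^2)$.

Equation (3) is a time-dependent Hamiltonian system with linear friction. Where its flow is defined, it is injective and multiplies Liouville volume by $e^{-(p-n)\tau}$. A solution that reaches $\mathcal B'$ at a time in $(0,T]$ is within $L_0\epsilon$ of $\mathcal B'$ at an earlier multiple of $\epsilon$. The initial data of such solutions thus have volume at most
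$$(T/\epsilon+1)\,e^{(p-n)T}\,O(\epsilon^2).$$
Let $\epsilon\to0$, and take the countable union over $\mathcal B'$ and integer $T$. The initial data lying in $\mathcal B$ also form a null set. ∎

**Lemma C.2.** *Suppose part 1 of Assumption G holds. Fix $\mu_j>0$, a point $x_\circ\in\Gamma$ and a tangent vector $u_0$. Let $\tilde x_\rho$ solve (3) with $U=\rho^2U_\xi$ and initial data $(x_\circ,\rho u_0)$. Along any sequence $\rho\to\infty$ for which these solutions are regular,*
$$\limsup U_\xi(\tilde x_\rho(\infty))\le U^*.$$

*Proof.* Assume $U^*<\infty$. Put $u=\rho^{-1}e^{\tau/2}\tilde x_\rho'$ and $\mathcal E=\frac12\|u\|^2+U_\xi(\tilde x_\rho)$. The initial value $\mathcal E_0$ does not depend on $\rho$. By (4), $\mathcal E$ is nonincreasing and
$$\int_0^\infty\|u\|^2\,d\tau\le2\mathcal E_0. \tag{11}$$

Fix $\epsilon>0$. The set $Q=\{x\in\Gamma:U^*+\epsilon\le U_\xi\le\mathcal E_0\}$ is compact and contains no stationary point. Define
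$$\partial U_\xi(x)=\big\{\tfrac12\operatorname{grad}\operatorname{tr}(MK(\cdot))(x):M\in\mathcal M(x)\big\}.$$
These sets are compact and convex, and they equal $\{\operatorname{grad}U_\xi\}$ where the eigenvalues are simple. They are upper semicontinuous in $x$, because limits of ordered eigenbases are ordered eigenbases.

At each $x\in Q$, separate $\partial U_\xi(x)$ from zero. This gives a smooth local tangent field whose inner product with every element of $\partial U_\xi$ is at least one near $x$. Combine finitely many such fields using nonnegative bump functions whose sum is at least one on $Q$. The result is a smooth, compactly supported field $X$, independent of $\rho$, such that
$$\langle X,\operatorname{grad}U_\xi\rangle\ge\mathbf 1_Q$$
wherever the eigenvalues are simple.

Write $\nabla_uX$ for the covariant derivative. Equation (3) gives
$$\frac d{d\tau}\Big(\rho^{-1}e^{\tau/2}\langle u,X\rangle\Big)=\langle u,\nabla_uX\rangle-\langle X,\operatorname{grad}U_\xi\rangle.$$
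On $[0,2\log\rho]$, the differentiated quantity is bounded independently of $\rho$. Integrating and using (11), the time spent in $Q$ during this interval is bounded independently of $\rho$. By (11), so is the time during which $\frac12\|u\|^2>\epsilon$.

For large $\rho$ there is therefore a time at which neither occurs. At that time $\mathcal E\le U^*+2\epsilon$, and this bound persists. ∎

*Proof of Theorem 6.1.* For fixed $\rho$, the triple $(x_\circ,\rho\Pi\xi,\rho^2\mu)$ has a density on $T\Gamma\times(0,\infty)^n$. By Lemma C.1 and Fubini's theorem, $\tilde x_\rho$ is almost surely regular.

Condition on everything except the mini-batches and apply Theorem 5.1. Since $U_\xi$ is continuous,
$$\liminf\mathbb P\big(x^k\to x^\infty\in\Gamma,\ U_\xi(x^\infty)\le U^*+\epsilon\big)\ \ge\ \mathbb P\big(U_\xi(\tilde x_\rho(\infty))<U^*+\epsilon\big). \tag{12}$$
The right side does not depend on the sequence of runs. Along any sequence $\rho\to\infty$, all the solutions are almost surely regular, so the right side tends to one by Lemma C.2. ∎

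The same argument allows $\epsilon$ to be a positive function of $(x_\circ,\xi)$.

## D Proof of Theorem 7.1

In Steps 1–5, $C$ denotes an absolute constant. Write $A_i\in\mathbb R^n$ for the columns of $A$, and $w=\phi(x)$.

The function $\phi$ is a diffeomorphism of $\mathbb R$, with
$$\phi'(t)=\frac{2t^2+\kappa}{\sqrt{t^2+\kappa}},\qquad|\phi''|\le3.$$
Define $\psi$ by $\psi(\phi(t))=\phi'(t)^2$. Then
$$K=\sum_i\psi(w_i)A_iA_i^\top,\qquad\psi(w)=\frac{2y^2}{y+\kappa},\qquad y=\sqrt{4w^2+\kappa^2}.$$
The map $y\mapsto2y^2/(y+\kappa)$ is convex with positive derivative, and $y''(w)>0$. Also $y\le\psi\le2y$. Hence
$$\psi''>0,\qquad\max(2|w|,\kappa)\le\psi(w)\le4|w|+2\kappa. \tag{13}$$

**Step 1: properties of the data and the perturbation.** Let $m=\lfloor c_1n/\log d\rfloor$, with $c_1$ a small absolute constant. We use the restricted isometry property of Gaussian matrices (Baraniuk et al., 2008): with probability at least $1-2e^{-n/C}$,
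$$\tfrac12\|v\|^2\le\|Av\|^2\le\tfrac32\|v\|^2\quad\text{for all $v$ with at most $12m$ nonzero entries.} \tag{14}$$
In particular, $\frac12\le\|A_i\|^2\le\frac32$.

For fixed numbers $b_i$, Gaussian fourth moments give
$$\mathbb E\Big\|\sum_ib_iA_iA_i^\top-\frac{\sum_ib_i}n\,\mathrm{Id}\Big\|_F^2\le2\sum_ib_i^2. \tag{15}$$
Take $b_i=1$ and use $d\ge n^3$. With probability at least $1-C/n$, we get $AA^\top\succeq\frac d{4n}\mathrm{Id}$. By (13),
$$\lambda_n(x)\ge\frac1{4n}\quad\text{for all }x. \tag{16}$$

Independent standard Gaussians satisfy $\mathbb P(\xi_j^2>4\log n)\le2/n^2$ and $\mathbb P(\sum_{j\le l}\xi_j^2<l/2)\le e^{-l/16}$. So, with probability at least $1-C/n$,
$$\max_j\xi_j^2\le4\log n,\qquad\sum_{j\le l}\xi_j^2\ge l/2\quad(m\le l\le n). \tag{17}$$

**Step 2: Assumption G holds.** By (16), $\Gamma$ is the whole zero set of $F$. In the coordinates $w$, it is the affine space $w^\star+\ker A$. Part 1 follows from $\operatorname{tr}K\ge\|w\|_1$.

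For part 2, we show that $K$ is a submersion outside a thin set. Let $N=n(n+1)/2$. Almost surely, any $N$ of the matrices $A_iA_i^\top$ form a basis of the symmetric matrices, since the relevant determinant is a nonzero polynomial.

If $K|_\Gamma$ is not a submersion at $w$, there are a symmetric matrix $B\ne0$ and a vector $v\in\mathbb R^n$ such that
$$\psi'(w_i)\,A_i^\top BA_i=A_i^\top v\quad\text{for all }i.$$
Fewer than $N$ indices satisfy $A_i^\top BA_i=0$. Choose a set $\mathcal T$ of size $N$ containing them. For $i\notin\mathcal T$,
$$w_i=(\psi')^{-1}\big(A_i^\top v/A_i^\top BA_i\big).$$

Thus $w$ lies in the image of one of finitely many smooth maps of $(w_{\mathcal T},B,v)$, each defined on an open subset of $\mathbb R^{2N+n}$. Compose these maps with the orthogonal projection onto $w^\star+\ker A$. Since $2N+n\le d-n-2$, the exceptional set is thin.

**Step 3: the first phase overfits.** Put $b_i=\phi'(x_i^{\rm init})^2$. The mean of $\mathrm{Err}(x^{\rm init})$ is $3+d^{-1/2}+\|w^\star\|^2$, and its variance is $O(1/d)$. By Chebyshev's inequality, with probability at least $1-C/n$,
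$$\sum b_i\ge\sqrt d,\qquad\sum b_i^2\le C,\qquad2\le\mathrm{Err}(x^{\rm init})\le5,\qquad\|F(x^{\rm init})\|\le3.$$
Let $\bar\lambda=\sum b_i/n$, which is at least $\sqrt n$. By (15), with probability at least $1-C/n$ we also have $\|K(x^{\rm init})-\bar\lambda\,\mathrm{Id}\|\le\bar\lambda/4$.

Let $\mathcal O$ be the ball of radius $\varrho=10/\sqrt{\bar\lambda}$ around $x^{\rm init}$. The bounds on $\phi''$ and $\|A_i\|$ give $\|J(x)-J(x')\|_F\le4\|x-x'\|$. Since $n$ is large, all singular values of $J$ on $\mathcal O$ lie in $[\frac12\sqrt{\bar\lambda},\,2\sqrt{\bar\lambda}]$. On the same ball,
$$\|\phi(x)-\phi(x^{\rm init})\|\le(\max_i\sqrt{b_i}+3\varrho)\varrho\le Cn^{-1/4}.$$
Therefore
$$\mathrm{Err}\ge1\quad\text{and}\quad\sqrt{\lambda_1/\lambda_n}\le4\qquad\text{on }\mathcal O. \tag{18}$$

Along the gradient flow in $\mathcal O$,
$$\frac d{dt}\|F\|=-\frac{\|J^\top F\|^2}{\|F\|}\le-\tfrac12\sqrt{\bar\lambda}\,\|\dot x\|.$$
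So the flow has length at most $6/\sqrt{\bar\lambda}$, and it converges exponentially to a point $x_\circ\in\Gamma$ in the interior of $\mathcal O$.

For small $h$, the descent lemma likewise shows that each (GD) step in $\mathcal O$ lowers $\|F\|$ by at least $\frac14\sqrt{\bar\lambda}$ times its length. Hence, once (GD) is near $x_\circ$, it converges with remaining length at most $4\|F\|/\sqrt{\bar\lambda}$. Together with the convergence of Euler's method on finite intervals, this gives $x^{-1}\to x_\circ$ as $h,\delta\to0$.

It remains to check that $x_\circ$ has a density, given $A$. Let $\Theta$ be a primitive of $1/\phi'$, acting on each coordinate. Along the flow, $\frac d{dt}\Theta(x)=-A^\top F$. Hence
$$\Theta(x^{\rm init})\in\Theta(x_\circ)+\operatorname{range}A^\top.$$
If $Z\subset\Gamma$ is null, then $\Theta(Z)+\operatorname{range}A^\top$ is null in $\mathbb R^d$, being a smooth image of the null subset $Z\times\mathbb R^n$ of a $d$-dimensional manifold. Since $\Theta(x^{\rm init})$ has a density, $x_\circ\in Z$ has probability zero.

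Thus the hypotheses of Theorem 6.1 hold conditionally on $A$ and on the good event for the initialization.

**Step 4: every stationary point is flat.** Let $x$ be stationary, with matrix $M\in\mathcal M(x)$. Since $M\succeq0$, the function
$$w\mapsto\operatorname{tr}(MK)=\sum_i\psi(w_i)A_i^\top MA_i$$
is convex. Its critical point $\phi(x)$ on $w^\star+\ker A$ is therefore a global minimizer on that space.

Every $M\in\mathcal M(x)$ satisfies $\operatorname{tr}(MK(x))=U_\xi(x)$. By (16), it also satisfies $\|M\|\le2\sqrt n\max_j\mu_j$. Comparing with $w^\star$ and using (13),
$$U_\xi(x)\le\|M\|\cdot\tfrac32\big(4\|w^\star\|_1+2d\kappa\big)\le18\sqrt n\max_j\mu_j.$$
So $U^*\le18\sqrt n\max_j\mu_j$.

Apply (12) with $\epsilon=\sqrt n\max_j\mu_j$ and integrate over $A$. For all large $\rho$, and along every sequence with $h,\gamma,\vartheta\to0$, the following has probability at least $1-C/n$ in the limit inferior: the events above hold, $x^k\to x^\infty\in\Gamma$, and
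$$U_\xi(x^\infty)\le19\sqrt n\max_j\mu_j. \tag{19}$$
The sequence is arbitrary. After increasing $C$ by one, the same probability bound therefore holds whenever $h,\gamma,\vartheta$ are below some $c>0$.

**Step 5: flatness implies generalization.** In this step $w$, $K$ and $\lambda_j$ are evaluated at $x^\infty$. By (17), (19) and (18) at $x_\circ$,
$$\sum_j\xi_j^2\sqrt{\lambda_j}\le C\sqrt n\log n.$$
Put $\lambda_{n+1}=0$. Summation by parts and (17) give
$$\sum_j\xi_j^2\sqrt{\lambda_j}\ \ge\ \frac12\sum_{l\ge m}l\big(\sqrt{\lambda_l}-\sqrt{\lambda_{l+1}}\big)=\frac12\Big(m\sqrt{\lambda_m}+\sum_{j>m}\sqrt{\lambda_j}\Big).$$
Consequently,
$$\sum_{j>m}\lambda_j\le\sqrt{\lambda_m}\sum_{j>m}\sqrt{\lambda_j}\le\frac{Cn\log^2n}m\le C\log^3d. \tag{20}$$

Let $\mathcal P$ project onto the first $m$ eigenvectors of $K$, and put $\mathcal T=\{i:\|\mathcal PA_i\|^2>1/4\}$. We claim that $|\mathcal T|<6m$. Otherwise, $6m$ of these columns would form a matrix $A'$ with
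$$\tfrac32m<\|\mathcal PA'\|_F^2\le m\|A'\|^2\le\tfrac32m,$$
where the last inequality is (14).

For $i\notin\mathcal T$, we have $\|(\mathrm{Id}-\mathcal P)A_i\|^2\ge1/4$. By (13),
$$\sum_{j>m}\lambda_j=\sum_i\psi(w_i)\|(\mathrm{Id}-\mathcal P)A_i\|^2\ge\tfrac12\|w_{\mathcal T^c}\|_1.$$
By (20), the error $v=w-w^\star$ thus satisfies $Av=0$ and $\|v_{\mathcal T^c}\|_1\le C\log^3d$.

We finish with the block argument of Candès et al. (2006). Split $\mathcal T^c$ into blocks $\mathcal T_1,\mathcal T_2,\dots$ of size $6m$, the last possibly smaller, in decreasing order of $|v_i|$. Then
$$\sum_{l\ge2}\|v_{\mathcal T_l}\|\le\|v_{\mathcal T^c}\|_1/\sqrt{6m}.$$
From $Av=0$ and (14), $\|v_{\mathcal T\cup\mathcal T_1}\|\le\sqrt3\sum_{l\ge2}\|v_{\mathcal T_l}\|$. Hence
$$\mathrm{Err}(x^\infty)=\|v\|^2\le\frac{C\log^6d}m\le\frac{C\log^7d}n.$$
This proves (a).

**Step 6: training without momentum.** Condition on the data, the initialization and $\xi$. Constants may now depend on them and on the mini-batch law. Let $K_\circ=K(x_\circ)$ and $\|r\|_*^2=r^\top K_\circ^{-1}r$.

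Since $x^{-1}\to x_\circ$, eventually every allowed step size satisfies $\eta\le1.995/\Lambda(x_\circ)$. For such $\eta$,
$$\mathbb E\|r-\eta K_\circ D_kr\|_*^2=\|r\|_*^2-2\eta\|r\|^2+\eta^2r^\top\mathbb E[D_kK_\circ D_k]r\le\|r\|_*^2-0.005\,\eta\|r\|^2.$$

An (SGD) step satisfies $F(x^+)=(\mathrm{Id}-\eta K(x)D_k)F(x)+O(\eta^2\|F(x)\|^2)$. By Jensen's inequality and the continuity of $K$, there are $c'>0$ and a ball $\mathcal O'\subset\mathcal O$ around $x_\circ$ on which
$$\mathbb E_k\|F(x^{k+1})\|_*\le(1-c'\eta_k)\|F(x^k)\|_*.$$

Sum this inequality up to the first exit from $\mathcal O'$. Each step has length $O(\eta_k\|F(x^k)\|_*)$. So the expected path length, including the exit step, is $O(\|F(x^0)\|)$, uniformly over the allowed schedules.

For fixed $\rho$ we have $x^0\to x_\circ$, so this bound tends to zero. By Markov's inequality, the probability of leaving $\mathcal O'$ tends to zero. Integrating over the conditioning, decreasing $c$ if necessary and using (18) proves (b). ∎
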